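# Optimal Dynamic Treatment Regime Estimation When No Patient's Treatment History Is Fully Validated

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal dynamic treatment regimes (DTRs) depend on the treatments that patients take, while most studies record only what was prescribed or reported. Corrections based on stagewise validation data rely on a model for adherence and on restrictions on its dependence over time. We determine when these assumptions can be removed even though no patient is validated at every stage. We allow any joint distribution of recorded and true treatments that satisfies a rank condition. With two stages, validating one stage per patient identifies the optimal DTR under every non-exceptional law. With $K$ stages and an outcome with $L$ levels, validating $k$ randomly chosen stages per patient identifies the complete-data law, for almost every outcome distribution, exactly when $L\sum_{i=1}^k\binom Ki\ge 2^K-1$. A binary outcome therefore requires half of the stages. Sufficiency holds with arbitrary covariates and necessity with baseline covariates, and neither time-varying covariates nor randomized prescriptions can lower the right side below $2^{K-1}$. We give the exact criterion for every other validation design, and extend the results to multiple treatment alternatives without the rank condition. Finally, we construct a root-$n$ consistent, asymptotically normal estimator that inherits the double robustness of G-estimation based on the true treatments.

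## 1 Introduction

A dynamic treatment regime (DTR) recommends a treatment at each of several stages, using the information that has accumulated about the patient. G-estimation (Robins, 2004) recovers the optimal DTR when the treatments in the data are the ones that were taken. Spicker, Wallace and Yi (2024) showed that nonadherence generally leads to suboptimal regimes. They modified G-estimation to use prescribed or reported treatments together with adherence probabilities. These probabilities are fitted one stage at a time from validation subsets, and the subsets need not overlap.

Their correction needs a correctly specified adherence model and two restrictions on dependence. Their Condition 3.2 can fail when a clinician reacts to a lapse that is not recorded. Their Condition 3.3 can fail when patients who lapse once tend to lapse again. They leave the relaxation of these requirements open.

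If some patients are validated at every stage, the problem is one of two-phase sampling (Robins, Rotnitzky and Zhao, 1994). Validation by assay or home visit is burdensome, however, and a survey conducted at one calendar time reaches each patient at a single stage. There are then no complete cases. The optimal DTR depends on interactions between treatments that are never seen together, so an assumption about their joint distribution appears unavoidable.

We show that it is avoidable, and we find exactly how much validation is needed to replace it. The missing information is carried by the outcomes of the validated patients. Theorem 1 characterizes identification at a given law through linear equations. Theorem 2, the main result, determines for every validation design whether these equations have full rank at almost every outcome distribution. Theorem 3 provides an estimator. Theorem 4 treats multiple treatment alternatives and coarse records, such as the arm of a two-arm trial.

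Several earlier lines of work are related. Hidden treatments can be identified from three conditionally independent measurements (Kruskal, 1977; Hu, 2008). This has been developed for a single decision by Zhou and Tchetgen Tchetgen (2024) and for Markov decision processes by Bian, Zhou and Cui (2026). We have two such measurements, the record and the outcome, together with fragments of the hidden history. Our result for continuous outcomes, Corollary 1(b), can also be obtained by Hu's diagonalization. That argument is not available when the outcome has fewer than $2^K$ levels.

In statistical matching, instruments have been used to link a regressor and a response that are observed in different samples (Kim, Berg and Park, 2016). Here the components of the regressor are themselves never observed together. Kargas, Sidiropoulos and Fu (2018) recover joint distributions from low-order margins under a low-rank assumption, which we do not place on the treatments.

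Algebraically, our problem is a three-way array decomposition with one known factor (Sørensen and De Lathauwer, 2015). We use dimension counts of the kind used by Domanov and De Lathauwer (2015). Uniqueness theorems for generic factors do not apply, because our known factor is fixed by the design and has many linear dependencies.

## 2 Methodology

### 2.1 Optimal Dynamic Treatment Regime Estimation

At stage $j=1,\dots,K$, covariates $X_j$ are measured and the patient takes treatment $A_j\in\{0,1\}$. The history is $H_j=(X_1,A_1,\dots,A_{j-1},X_j)$, and larger values of the integrable outcome $Y$ are preferred. Starting from $V_{K+1}=Y$, define
$$Q_j(H_j,A_j)=E[V_{j+1}\mid H_j,A_j]=\nu_j(H_j)+A_jC_j(H_j),\qquad V_j=\max_{a_j}Q_j(H_j,a_j).$$
We assume stable unit treatment values, positivity, and no unmeasured confounding for the true treatments. The optimal DTR then treats at stage $j$ when the contrast $C_j(H_j)$ is positive.

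Write $X=(X_1,\dots,X_K)$, and call $A=(A_1,\dots,A_K)$ the *treatment path*. There are $N=2^K$ paths. The law of $(X,A,Y)$ determines all of the contrasts.

### 2.2 G-Estimation

Standard G-estimation stacks equations for the contrast parameters $\psi$ with equations for working models of $\nu_j$ and $P(A_j=1\mid H_j)$. Let $\Theta$ collect all of the parameters. When the treatment-free models are fitted by least squares, the stacked estimating function is affine in the outcome:
$$U(X,A,Y;\Theta)=U_0(X,A;\Theta)+Y\,U_1(X,A;\Theta).\tag{1}$$
With correctly specified contrasts, the estimator of $\psi$ is consistent if one of the two working models is correct at each stage (Robins, 2004).

### 2.3 Nonadherence and Validation Designs

In place of $A$ we observe a finite-valued *record* $W=(W_1,\dots,W_K)$. It may hold the prescribed treatments, the reported treatments, or both. Each patient also has a set $S$ of stages, possibly empty, at which $A_j$ is measured without error. We assume that $S$ is independent of $A$ given $(X,W,Y)$ and has a known conditional distribution.

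The *design* $\mathcal D$ is the family of sets of stages that can be validated in the same patient. Formally, $\mathcal D$ is closed under taking subsets, $S\in\mathcal D$ always, and $\rho_D=P(D\subseteq S\mid X,W,Y)>0$ for every $D\in\mathcal D$. Put $v=|\mathcal D|$, counting the empty set. The *$k$-wise design* contains all sets of at most $k$ stages, and its size is $v_k=\sum_{i=0}^k\binom Ki$. We call the case $k=1$ *stagewise validation*.

For a path $b$, let $b_D=\prod_{j\in D}b_j$ and $e_b=(b_D)_{D\in\mathcal D}\in\mathbb R^v$. Let $\mathcal V$ be the span of the functions $b\mapsto b_D$, $D\in\mathcal D$. Knowing the observed-data law is equivalent to knowing the law of $(X,W,Y)$ together with $E[u(A)\mid X,W,Y]$ for all $u\in\mathcal V$.

## 3 G-Estimation with Partial Validation

### 3.1 Balancing Equations

We use two conditions.

**Condition 1.** For $j=1,\dots,K$, $X_{j+1}$ is independent of $(W_1,\dots,W_j)$ given $(H_j,A_j)$, where $X_{K+1}=Y$.

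This is the distributional form of Condition 3.1 of Spicker et al. (2024). It says that the record carries no information about the patient's response beyond that in the treatments taken.

**Condition 2.** For almost every $x$, the matrix $J(w,a)=P(W=w,A=a\mid X=x)$ has rank $N$.

This requires the record to be informative. Suppose that $W$ is the prescribed path and that $J(a,a)>0$ for every $a$. If patients cannot obtain a treatment that was not prescribed, then $J$ is triangular and the condition holds. It also holds, by diagonal dominance, if $P(A=w\mid W=w,X)>1/2$ for every $w$.

Nothing else is assumed about $(W,A)$. In particular, adherence, reports and prescriptions may depend on the whole unobserved past. A quantity is *identified* at a law if it takes the same value at every law that satisfies Conditions 1 and 2 and has the same observed-data law.

We argue within a stratum $X=x$ and suppress $x$. Let $f_b$ be the distribution of $Y$ given $A=b$, and let $\mu(b)$ be its mean, so that $\mu=Q_K$. We call $(f_b)_b$ the *outcome kernel*. Negative results are stated for *positive strata*. In these, $P(X=x)>0$, $Y$ takes finitely many values, and every cell $(w,a,y)$ has positive probability.

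Choose an integrable vector of functions $\varphi(Y)$ whose first entry is $1$, for instance $(1,Y)$. For a target path $a$, consider weights $\lambda_a(W)$, which may be negative, that solve the *balancing equations*
$$E[\lambda_a(W)]=1,\qquad E[\lambda_a(W)\,\varphi(Y)\,(A_D-a_D)]=0\quad(D\in\mathcal D).\tag{2}$$
These ask that every validated fragment agree with $a$ in the weighted population, and that it continue to do so after multiplication by functions of the outcome. All of the coefficients are observable.

Put $g_b=E[\varphi(Y)\mid A=b]$. We call the outcome kernel *regular* if, for some $\varphi$ and every $a$, the vectors $g_b\otimes(e_b-e_a)$, $b\ne a$, are linearly independent. Regularity does not involve the adherence mechanism.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold.*

*(a) The mean $\mu(a)$ is identified if there are integrable functions $\gamma_D$ such that*
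$$E\Big[Y+\sum_{D\in\mathcal D}\gamma_D(Y)(A_D-a_D)\,\Big|\,W\Big]\ \text{ is constant}.\tag{3}$$
*The constant is then $\mu(a)$. In a positive stratum of a study with baseline covariates only, this condition is also necessary.*

*(b) If the outcome kernel is regular, then (2) has a solution, and every solution satisfies $E[\lambda_a(W)I(A=b)]=I(a=b)$. The joint law of $(W,A,Y)$ is identified. If the kernel is regular in almost every stratum, the optimal DTR and all of the contrasts are identified.*

**Corollary 1.** *Suppose that Conditions 1 and 2 hold.*

*(a) Let $K=2$ with stagewise validation. The optimal DTR and both contrasts are identified unless, on a set of strata of positive probability, exactly three of the four means $\mu(a)$ coincide. In particular, they are identified whenever $P\{C_2(H_2)=0\}=0$.*

*(b) For any $K$, a kernel with linearly independent distributions $f_b$ is regular under stagewise validation. This includes $Y=\mu(A)+\varepsilon$ with distinct means and with $\varepsilon$ independent of $A$ within the stratum, whatever the distribution of $\varepsilon$.*

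*(c) Under any design and any law, at most $2(N-v)$ of the means in a stratum are unidentified.*

*(d) Suppose that $\{1,\dots,K\}\notin\mathcal D$ and that $Y$ is binary. If, in a positive stratum, $\mu$ takes one value at $a$ and a second value on all other paths, then $\mu(a)$ is not identified.*

By part (a), the non-exceptional laws already assumed for inference in G-estimation make dependence restrictions unnecessary with two stages. Part (d) shows that some laws must be excluded whenever there are no complete cases. For general $K$, the question is whether the excluded laws are negligible.

### 3.2 The Number of Validated Stages

Suppose that $Y$ takes $L\ge2$ values. The outcome kernel is then a point in a product of $N$ simplices, and "almost every" refers to Lebesgue measure on this product. Consider the requirement that
$$|\Delta|-1\le L\,\big(|\Delta\cap\mathcal D|-1\big)\tag{4}$$
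for every nonempty family $\Delta$ of sets of stages that is closed under taking subsets.

**Theorem 2.** *Suppose that Conditions 1 and 2 hold.*

*(a) For the $k$-wise design, (4) is equivalent to*
$$L\sum_{i=1}^k\binom Ki\ \ge\ 2^K-1.\tag{5}$$
*For $L=2$ and any design, it is equivalent to $v>2^{K-1}$.*

*(b) If (4) holds, almost every outcome kernel is regular. The optimal DTR is therefore identified, whatever the adherence mechanism, provided that the kernel avoids a fixed null set in almost every stratum.*

*(c) If (4) fails, then almost every outcome kernel has the following property. In a study with baseline covariates only, no mean $\mu(a)$ and no value of $C_K$ is identified in a positive stratum with that kernel.*

*(d) If $L(v-1)<2^{K-1}$, the conclusion of (c) holds with arbitrary time-varying covariates. It holds even when the law of $(X,W,A_1,\dots,A_{K-1})$, and hence any prescription mechanism, is known.*

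*(e) If (4) fails and $\{1\}\in\mathcal D$, then in the model with a single binary covariate $X_2$ there is a nonempty open set of laws at which the optimal first treatment is not identified.*

For a binary outcome the threshold is $k=\lceil K/2\rceil$, and the transition is abrupt. Below it, typically no mean is identified. At the threshold, typically all of them are. When $k\ge(1/2+\eta)K$, Corollary 1(c) and Hoeffding's inequality show that under *every* law all but a fraction $2e^{-2\eta^2K}$ of the means are identified.

Table 1 shows how a more finely measured outcome substitutes for validation. Stagewise validation meets (5) exactly when $L\ge(2^K-1)/K$.

**Table 1.** The smallest number $k$ of validated stages per patient that satisfies (5).

| | $K=2$ | $3$ | $4$ | $5$ | $6$ | $8$ | $10$ |
|---|---|---|---|---|---|---|---|
| $L=2$ | 1 | 2 | 2 | 3 | 3 | 4 | 5 |
| $L=3$ | 1 | 1 | 2 | 2 | 2 | 3 | 4 |
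| $L=5$ | 1 | 1 | 1 | 2 | 2 | 3 | 4 |
| $L=10$ | 1 | 1 | 1 | 1 | 2 | 2 | 3 |
| $L=20$ | 1 | 1 | 1 | 1 | 1 | 2 | 2 |

### 3.3 External Validation

Internal and external validation samples are interchangeable when they serve only to fit an adherence model. They are not interchangeable here.

**Proposition 1.** *Suppose that Conditions 1 and 2 hold, but that the validation records contain no outcomes. That is, we know only the law of $(X,W,Y)$ and $E[u(A)\mid X,W]$ for $u\in\mathcal V$.*

*(a) In a positive stratum of a study with baseline covariates only, every mean is identified if $\mu\in\mathcal V$, and none is identified otherwise.*

*(b) Under stagewise validation, no mean is identified in a positive stratum in which $C_K$ depends on an earlier treatment. This holds with arbitrary covariates and a known prescription mechanism.*

Thus a method that uses validation data only through stagewise adherence rates cannot avoid further assumptions once the last decision is tailored on past treatment.

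### 3.4 Asymptotic Distribution and Inference

Let $W$ take $N$ values, as a prescribed or reported path does. Let $\varphi(Y)$ be bounded, with first two entries $1$ and $Y$, and let each $\rho_D$ be bounded away from zero. For every patient we can compute the array
$$\Xi_{w,D}=I(W=w)\,\varphi(Y)\,A_D\,I(D\subseteq S)/\rho_D .$$
Its regression $G(x)=E[\Xi\mid X=x]$ contains the coefficients of (2). Write that system as $B_a(G)\lambda_a=(1,0,\dots,0)^\top$, where $B_a(G)$ is linear in $G$.

For an arbitrary array $G$, let $\lambda_a(G)$ be the least squares solution and let $\Lambda(G)$ have rows $\lambda_a(G)^\top$. Let $\Omega$ be the open set on which every $B_a(G)$ has full column rank and $\Lambda(G)$ is invertible. On $\Omega$, define the smooth map $\Phi=(p_a,y_a)_a$ by
$$p_a(G)=\sum_w\{\Lambda(G)^{-1}\}_{w,a},\qquad y_a(G)=p_a(G)\sum_w\lambda_a(G)_w\,(G_{w,\varnothing})_2 .$$
Suppose that the kernel at $x$ is regular for this $\varphi$. Theorem 1(b) then gives $G(x)\in\Omega$ and $\Lambda=J^{-1}$. Consequently $p_a=P(A=a\mid X=x)$ and $y_a=E[YI(A=a)\mid X=x]$.

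We use a one-step correction with cross-fitting (Chernozhukov et al., 2018). Split the $n$ independent patients into two halves. For patient $i$, let $\widehat G$ be a regression estimator fitted on the other half, and set
$$(\widehat p_{i,a},\widehat y_{i,a})_a=\Phi\{\widehat G(X_i)\}+\Phi'\{\widehat G(X_i)\}\{\Xi_i-\widehat G(X_i)\}.$$
These quantities replace $I(A_i=a)$ and $Y_iI(A_i=a)$ in (1), giving
$$\widehat U(\Theta)=\frac1n\sum_{i=1}^n\sum_a\big\{\widehat p_{i,a}U_0(X_i,a;\Theta)+\widehat y_{i,a}U_1(X_i,a;\Theta)\big\}.\tag{6}$$
Let $U^\circ(\Theta)$ denote one patient's contribution to (6) with $G$ in place of $\widehat G$.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold and that the kernel is regular for $\varphi$ in almost every stratum. Assume further that:*

*(i) $G(X)$ lies in a compact subset of $\Omega$;*

*(ii) $\|\widehat G-G\|_\infty=o_p(1)$ and $\|\widehat G-G\|_{L_2}=o_p(n^{-1/4})$;*

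*(iii) $\Theta$ ranges over a compact set, on which $U_0$ and $U_1$ are bounded and Lipschitz, uniformly in $(x,a)$;*

*(iv) $E[U(X,A,Y;\Theta)]$ has a unique zero $\Theta_0$, which is interior, and has a nonsingular derivative $\Gamma$ there.*

*Then any $\widehat\Theta$ with $\widehat U(\widehat\Theta)=o_p(n^{-1/2})$ satisfies*
$$\sqrt n(\widehat\Theta-\Theta_0)\stackrel d\longrightarrow \mathrm N\big(0,\ \Gamma^{-1}\operatorname{var}\{U^\circ(\Theta_0)\}\,\Gamma^{-\top}\big).$$

The limit $\Theta_0$ is that of G-estimation with the true treatments. Hence $\widehat\psi$ has the same double robustness with respect to the treatment and treatment-free models. Pseudo outcomes are evaluated at each path $a$, so they need no approximation when the contrasts involve past treatment.

Assumption (ii) concerns regressions of observed variables. For covariates with finite support it is met by stratum means. The differentiability in (iv) is where a non-exceptional law is ordinarily needed. For $K=2$, stagewise validation and $\varphi=(1,Y)$, regularity says only that no three of the four means coincide.

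### 3.5 Multiple Treatment Alternatives and Coarse Records

Condition 2 cannot hold when the record has fewer values than there are paths. This occurs if a binary prescription can lead to full, partial or no intake. It also occurs if the record is only the arm of a two-arm trial. We now drop the condition.

Let each treatment take $q\ge2$ values. Redefine
$$N=q^K,\qquad v=\sum_{D\in\mathcal D}(q-1)^{|D|},\qquad v_k=\sum_{i=0}^k\binom Ki(q-1)^i .$$
Let $m\le M$, with $m\ge2$, be the numbers of values of $W$ and $Y$, in either order. In a single stratum, consider all probability tables for $(W,A,Y)$ in which $W$ and $Y$ are independent given $A$. The table is *generically identified* if almost every such table is the only one with its observed-data law.

**Theorem 4.**

*(a) Under any design, if $v/N<(m+M-1)/(mM)$, then almost every table is unidentified.*

*(b) Under any design, if $m=2$ and $v/N>(m+M-1)/(mM)$, then the table is generically identified.*

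*(c) Under the $k$-wise design with $M\ge N$, the table is generically identified if and only if $m(v_k-1)\ge N-1$.*

*(d) Under the $k$-wise design, the table is generically identified if there are integers $0\le j<k$ and $2\le r\le m$ with*
$$r(v_k-v_j)\ge N-v_j\quad\text{and}\quad v_j(M-r+2)>N .$$

For a two-arm trial with a binary outcome, parts (a) and (b) put the threshold at $v/N=3/4$. With binary treatments, validating $K/2+O(\sqrt K)$ stages per patient then generically identifies all $2^K$ means. With three levels of intake and two stages, part (c) shows that stagewise validation generically suffices once the outcome has nine values.

Parts (a) and (d) nearly match in general. The first requires $v_k\ge N/m$. For $m\ge3$, taking $r=\lceil m/2\rceil$ in the second shows that $v_j\ge2N/m$ and $v_k-v_j\ge2N/m$ suffice. Suppose that $q=2$ and $K^{-1}\log_2m\to\alpha\in(0,1)$. Since $v_{k+1}/v_k\ge(K-k)/(k+1)$, the two resulting bounds on $k$ differ by $O(1)$. The required fraction $k/K$ converges to the number in $(0,1/2)$ whose binary entropy is $1-\alpha$.

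Unlike Theorem 2, these statements are generic in the adherence mechanism as well as in the outcome kernel.

## 4 Numerical Illustration

The following calculations are exact. Take $K=2$, no covariates, a binary outcome, and prescriptions assigned by independent fair coins. We compare two laws.

- Under Law I, 80% of patients follow both prescriptions and the others follow neither.
- Under Law II, each prescription is followed independently with probability 0.8.

**Table 2.** Mean outcomes by true path and by prescription, and the balancing weights for the path $(1,1)$.

| Path or prescription | $(0,0)$ | $(0,1)$ | $(1,0)$ | $(1,1)$ |
|---|---|---|---|---|
| $\mu(a)$, Law I | 0.254 | 0.446 | 0.626 | 0.674 |
| $\mu(a)$, Law II | 0.190 | 0.510 | 0.690 | 0.610 |
| Mean outcome by prescription, both laws | 0.338 | 0.482 | 0.590 | 0.590 |
| $\lambda_{(1,1)}(w)/4$, Law I | $-1/3$ | $0$ | $0$ | $4/3$ |
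| $\lambda_{(1,1)}(w)/4$, Law II | $1/9$ | $-4/9$ | $-4/9$ | $16/9$ |

The two laws give the same distributions of $(W,Y)$, $(W,A_1)$ and $(W,A_2)$. Any correction based on stagewise adherence rates therefore behaves identically under both. Yet the optimal regime is $(1,1)$ under Law I and $(1,0)$ under Law II.

The outcomes of patients validated once separate the two laws. For example, $E[Y\mid W=(1,1),A_1=1]$ is 0.674 under Law I and 0.626 under Law II. The balancing equations give the weights in the last two rows of Table 2. Applied to the third row, these return the correct values 0.674 and 0.610.

## 5 Discussion

Serial dependence in adherence can be learned from patients who are each validated at only some stages, provided that their outcomes are retained. Inequality (4) states when a design permits this, and it can be checked before a study begins.

Our results keep the assumptions of no unmeasured confounding and of error-free validation. The thresholds concern identification. We have not bounded the variance in Theorem 3 as a function of $K$, and it may be large near kernels that are not regular. That theorem also excludes strata in which treatment has no effect, although the means there are identified by Theorem 1(a). Finally, we have not found the exact threshold in Theorem 4 when $3\le m\le M<N$, nor settled the case of equality in its part (b).

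## Appendix A: Proofs of Results

### A.1 Preliminary Lemmas

All of the negative results, apart from Theorem 4(a), use one perturbation.

**Lemma 1.** *In a positive stratum, fix a path $a$ and numbers $(c_b)_{b\ne a}$. Define*
$$P_t(w,b,y)=\{J(w,b)-tc_bJ(w,a)\}f_b(y)\quad(b\neq a),$$
$$P_t(w,a,y)=J(w,a)\Big\{f_a(y)+t\sum_{b\ne a}c_bf_b(y)\Big\}.$$
*For small $|t|$, this is a positive probability table in which $W$ and $Y$ are independent given $A$. It satisfies Condition 2 if $P_0$ does. For every function $u$ of the path,*
$$\sum_b(P_t-P_0)(w,b,y)\,u(b)=-tJ(w,a)\sum_{b\ne a}c_bf_b(y)\{u(b)-u(a)\}.\tag{7}$$
*The only mean that can change is $\mu(a)$, and it changes by*
$$\frac{t\sum_{b\ne a}c_b\{\mu(b)-\mu(a)\}}{1+t\sum_{b\neq a}c_b}.\tag{8}$$

*Proof.* For each path, the table factors into a function of $w$ and a function of $y$. Positivity and full column rank are open conditions. Formulas (7) and (8) follow by substitution, and (7) with $u=1$ shows that the total mass is unchanged. ∎

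We leave the other strata unchanged, and must check Condition 1 for $j<K$. It is vacuous when there are baseline covariates only. In general it involves only the law of $(X,W,A_1,\dots,A_{K-1})$. By (7), that law is preserved if $\sum c_b\{u(b)-u(a)\}=0$ for every $u$ that does not depend on $b_K$. We write $\mathcal V_+$ for the sum of $\mathcal V$ and the space of such functions.

The next two lemmas allow $q$ treatment levels. The monomials $b^\alpha$, $\alpha\in\{0,\dots,q-1\}^K$, form a basis for the functions of a path $b\in\{0,\dots,q-1\}^K$. Those with $\operatorname{supp}\alpha\in\mathcal D$ span $\mathcal V$, and they are the coordinates of $e_b$. For a set $T$ of paths, let $h(T)$ be the rank of $\{e_b:b\in T\}$.

The space $\mathcal V$ is invariant under translation of paths modulo $q$. Each translation therefore acts on the vectors $e_b$ by an invertible linear map, and it preserves $h$. Let $\mathcal B_j$ be the set of the $v_j$ elements of $\{0,\dots,q-1\}^K$ with at most $j$ nonzero entries. A *down-set* is a set that is closed under decreasing coordinates.

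**Lemma 2.**

*(a) For every $T$, $h(T)\ge|T|\,v/N$.*

*(b) For every $T$ there is a down-set $\Delta(T)$ with $|\Delta(T)|=|T|$ and $h(T)\ge|\{\alpha\in\Delta(T):\operatorname{supp}\alpha\in\mathcal D\}|$. If $T\supseteq\mathcal B_j$, then $\Delta(T)\supseteq\mathcal B_j$.*

*(c) If $j<k$ and $\Delta\supseteq\mathcal B_j$ is a down-set, then*
$$\frac{|\Delta\cap\mathcal B_k|-v_j}{v_k-v_j}\ge\frac{|\Delta|-v_j}{N-v_j}.$$

*Proof.* (a) Choose $v$ paths whose vectors $e_b$ are independent. Every translate of this set is also independent. A uniformly random translate meets $T$ in $|T|v/N$ points on average.

(b) We use the classical construction of standard monomials. Order the monomials lexicographically. Let $\Delta(T)$ contain $\alpha$ if the restriction of $b^\alpha$ to $T$ is not a linear combination of the restrictions of earlier monomials. The selected restrictions form a basis of $\mathbb R^T$, which gives both the cardinality and the rank bound.

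Suppose that $\alpha\notin\Delta(T)$ and that $\beta\ge\alpha$ coordinatewise. Multiply the relation for $b^\alpha$ by $b^{\beta-\alpha}$, and reduce any exponent above $q-1$ using $\prod_{i=0}^{q-1}(b_l-i)=0$. This expresses $b^\beta$ on $T$ through earlier monomials. Hence $\Delta(T)$ is a down-set.

A relation on $T$ also holds on its subsets, so $\Delta(T)$ increases with $T$. Monomials with exponent outside $\mathcal B_j$ vanish on $\mathcal B_j$. Comparing cardinalities gives $\Delta(\mathcal B_j)=\mathcal B_j$.

(c) This is the local Lubell–Yamamoto–Meshalkin argument. Let $\delta_i$ be the proportion of the elements with $i$ nonzero entries that lie in $\Delta$. Draw a uniform element with $i+1$ nonzero entries, and set one of those entries to zero at random. The result is uniform among the elements with $i$ nonzero entries, and it lies in $\Delta$ if the original does. Thus $\delta_i\ge\delta_{i+1}$.

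The two sides of the inequality are averages of $\delta_i$ with weights $\binom Ki(q-1)^i$, taken over $j<i\le k$ and over $j<i\le K$ respectively. The first average is at least the second. ∎

The following lemma is a form of the matroid partition theorem (Edmonds, 1965). We give a direct proof.

**Lemma 3.** *Let $B$ be a set of $s\ge0$ paths with $h(B)=s$. Suppose that $|T|-s\le r\{h(T)-s\}$ for every $T\supseteq B$. Then, for almost every choice of vectors $z_b\in\mathbb R^r$, the sum*
$$\sum_{b\in B}\mathbb R^r\otimes e_b+\sum_{b\notin B}\mathbb R\,(z_b\otimes e_b)\quad\text{is direct}.\tag{9}$$

*Proof.* Let $\bar e_b$ be the class of $e_b$ modulo the span of $\{e_a:a\in B\}$. If (9) fails, then $\sum_{b\in R}c_bz_b\otimes\bar e_b=0$ for some nonempty $R$ disjoint from $B$, with every $c_b\ne0$. We may scale the relation so that one specified coefficient is $1$.

The vectors $\bar e_b$, $b\in R$, have rank $\bar h=h(R\cup B)-s$. So $(c_bz_b)_{b\in R}$ lies in a fixed linear space of dimension $r(|R|-\bar h)$. It follows that $(z_b)_{b\in R}$ lies in a smooth image of a manifold of dimension $r(|R|-\bar h)+|R|-1$. Since $|R|\le r\bar h$, this dimension is less than $r|R|$, and the image is a null set. There are finitely many choices of $R$. ∎

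Property (9) is unaffected by rescaling the $z_b$, so it also holds for almost every choice of probability vectors.

### A.2 Proof of Theorem 1

(a) Let $Z$ be the variable inside the expectation in (3), and let $\theta$ be the constant. Under any observationally equivalent law in the model, $E[Z\mid W]=\theta$ still holds. Condition 1 then gives
$$\sum_bJ(w,b)\{E[Z\mid A=b]-\theta\}=0\quad\text{for every }w.$$
By Condition 2, $E[Z\mid A=b]=\theta$ for every $b$. Since $Z=Y$ when $A=a$, we obtain $\mu(a)=\theta$.

For necessity, the same calculation shows that (3) is equivalent to the linear system
$$\sum_{D,y}\gamma_D(y)f_b(y)(b_D-a_D)=\mu(a)-\mu(b),\qquad b\ne a.$$
If this has no solution, there are numbers $c_b$ such that $\sum_bc_bf_b(y)(b_D-a_D)=0$ for all $y$ and $D\in\mathcal D$, while $\sum_bc_b\{\mu(b)-\mu(a)\}\ne0$. By (7) and (8), the perturbation in Lemma 1 preserves the observed-data law and changes $\mu(a)$.

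(b) For a weight $\lambda$, put $c_b=E[\lambda(W)I(A=b)]$. By Condition 1, the equations (2) read
$$\sum_bc_b=1,\qquad\sum_{b\ne a}c_b\,g_b\otimes(e_b-e_a)=0 .$$
They hold when $c_b=I(a=b)$, and Condition 2 provides a weight with this property. Under regularity, they force $c_b=I(a=b)$.

Now take an observationally equivalent law in the model, with kernel $f'$. Choose a weight $\lambda'$ for which $c_b=I(a=b)$ under that law. It solves (2), whose coefficients are the same under both laws. It therefore has the same property under the original law. For every measurable set $F$,
$$f'_a(F)=E[\lambda'(W)I(Y\in F)]=f_a(F).$$
So the kernel is identified.

Finally, $E[I(W=w)\,\varphi(Y)\otimes e_A]=\sum_bJ(w,b)\,g_b\otimes e_b$ is observable. Suppose that $\sum_bc_bg_b\otimes e_b=0$. The coordinate $D=\varnothing$ gives $\sum_bc_bg_b=0$, so $\sum_bc_bg_b\otimes(e_b-e_a)=0$ for every $a$. Regularity gives $c=0$. The vectors $g_b\otimes e_b$ are thus independent, and $J$ is identified. ∎

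### A.3 Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Let $\mathcal R=\{u\in\mathcal V:\mu u\in\mathcal V\}$. Suppose that $u\in\mathcal R$ and $u(a)=1$. Then
$$Y+Y\{u(A)-u(a)\}-\{(\mu u)(A)-(\mu u)(a)\}=\mu(a)+u(A)\{Y-\mu(A)\}.$$
The left side has the form required in (3), and the right side has conditional mean $\mu(a)$. So $\mu(a)$ is identified unless every element of $\mathcal R$ vanishes at $a$. Since $\dim\mathcal R\ge2v-N$, there are at most $N-(2v-N)$ such paths. This proves (c).

Let $\chi(b)=(-1)^{b_1+\dots+b_K}$. In (a), $\mathcal V=\chi^\perp$ and $\mathcal R=\{\chi,\mu\chi\}^\perp$. Every element of $\mathcal R$ vanishes at $a$ exactly when the indicator of $a$ lies in the span of $1$ and $\mu$. This means that $\mu$ is constant away from $a$ and differs at $a$. Outside this case $Q_2$, and hence $V_2$, is identified. The function $Q_1$ then follows from the observed law of $(X,A_1)$.

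Any three of the four paths include both $(a_1,0)$ and $(a_1,1)$ for some $a_1$. Three equal means therefore force $C_2=0$ at that history, which has positive conditional probability by Condition 2. This proves the last claim of (a).

For (b), independence of the $f_b$ allows us to choose a bounded $\varphi$ for which the $g_b$ are independent. A relation $\sum_{b\ne a}c_bg_b\otimes(e_b-e_a)=0$ then gives $c_b(e_b-e_a)=0$ for each $b$. Since $e_b\ne e_a$, it gives $c_b=0$. Distinct translates of a distribution are linearly independent, because its characteristic function is nonzero near zero and distinct exponentials are independent on any interval.

For (d), apply Lemma 1 with $c_b=\chi(b)$. The function $\chi$ is orthogonal to $\mathcal V_+$, and $f_b$ is the same for all $b\ne a$. So (7) vanishes for every $u\in\mathcal V_+$. As $\sum_{b\ne a}\chi(b)=-\chi(a)$, the change (8) is nonzero for $t\neq0$. ∎

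*Proposition 1.* If $\mu\in\mathcal V$, then $u=\mu$ solves the observable equation $E[Y-u(A)\mid W]=0$. Under any law satisfying Conditions 1 and 2, a solution of this equation must be the mean function. So $\mu$ is identified.

If $\mu\notin\mathcal V$, choose a vector $c$ that is orthogonal to $\mathcal V$ but not to $\mu$. Its entries sum to zero. For any $a$, apply Lemma 1 to $(c_b)_{b\ne a}$. Equation (7) with $u=1$ shows that the law of $(W,Y)$ is preserved. Summing (7) over $y$ shows that $E[u(A)\mid W]$ is preserved for $u\in\mathcal V$. The change (8) is nonzero, which proves (a).

For (b), use $\mathcal V_+$ in place of $\mathcal V$. Under stagewise validation, $\mathcal V_+$ consists of the functions $\nu(b_1,\dots,b_{K-1})+\psi b_K$ with $\psi$ constant. Hence $\mu\notin\mathcal V_+$. ∎

### A.4 Proof of Theorem 2

We identify sets of stages with their indicator vectors. On a down-set $\Delta$ of paths, every monomial $b_D$ with $D\notin\Delta$ vanishes. In particular, $h(\Delta)\le|\Delta\cap\mathcal D|$.

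(a) Taking $\Delta$ to contain all sets shows that (4) implies $L(v-1)\ge N-1$. For the $k$-wise design this is (5), and the converse is Lemma 2(c) with $j=0$. For $L=2$ it gives $v>N/2$. Conversely, if $v>N/2$, Lemma 2(a) gives $|\Delta|<2h(\Delta)\le2|\Delta\cap\mathcal D|$. As these are integers, (4) follows.

(b) Fix $a$. For every $T\ni a$, Lemma 2(b) and (4) give
$$|T|-1=|\Delta(T)|-1\le L\{|\Delta(T)\cap\mathcal D|-1\}\le L\{h(T)-1\}.$$
Apply Lemma 3 with $B=\{a\}$, $r=L$ and $z_b=f_b$. For almost every kernel, the vectors $f_b\otimes e_b$, $b\ne a$, are independent modulo $\mathbb R^L\otimes e_a$. Hence the vectors $f_b\otimes(e_b-e_a)$ are independent. Taking $\varphi$ to be a basis for the functions of $Y$ gives regularity, and Theorem 1(b) completes the proof.

(c) and (d). Put $\mathcal U=\mathcal V$ for (c) and $\mathcal U=\mathcal V_+$ for (d). Both spaces are translation invariant. Let $\varphi$ be a basis for the functions of $Y$ that begins with $1$ and $Y$. Write $g_b=(1,z_b)$, so that $z_b\in\mathbb R^{L-1}$ and $z_{b,1}=\mu(b)$. Let $\mathcal N_a(z)$ be the space of vectors $(c_b)_{b\ne a}$ such that
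$$\sum_bc_b\{u(b)-u(a)\}=0\ \ (u\in\mathcal U),\qquad\sum_bc_bz_b\{u(b)-u(a)\}=0\ \ (u\in\mathcal V).$$

We first show that $\mathcal N_0(z)\ne\{0\}$ for every $z$. In (c), let $\Delta$ violate (4) and restrict $c$ to $\Delta\setminus\{0\}$. There are $|\Delta|-1$ unknowns and at most $L(|\Delta\cap\mathcal D|-1)$ independent equations. In (d), $\dim\mathcal V_+\le N/2+v-1$. So there are at most $N/2-1+L(v-1)<N-1$ independent equations in $N-1$ unknowns. In both cases there is a nonzero solution.

Let $z$ range over all of $\mathbb R^{N(L-1)}$, and consider the statement
$$\sum_bc_b(z_{b,l}-z_{a,l})=0\quad\text{for every }c\in\mathcal N_a(z).\tag{10}$$
It asserts that two matrices with entries polynomial in $z$ have the same rank. It therefore holds for almost every $z$ or fails for almost every $z$. Which of these occurs does not depend on $l$, by permuting coordinates, or on $a$, by translation.

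Suppose that (10) holds almost everywhere. The space $\mathcal N_a(z)$ does not involve $z_a$. Varying $z_a$ and using Fubini's theorem, we find that for almost every $z$,
$$\sum_bc_b=0\quad\text{and}\quad\sum_bc_bz_b=0\qquad\text{for all }a\text{ and all }c\in\mathcal N_a(z).\tag{11}$$
Fix such a $z$ and a nonzero $c\in\mathcal N_0(z)$, and put $c_0=0$. By (11), $\sum_bc_bu(b)=0$ for $u\in\mathcal U$ and $\sum_bc_bz_bu(b)=0$ for $u\in\mathcal V$. Choose $a$ with $c_a\ne0$. Applying these identities to $u-u(a)$ shows that $(c_b)_{b\ne a}\in\mathcal N_a(z)$. Its entries sum to $-c_a\neq0$, which contradicts (11).

So, for almost every kernel and every $a$, some $c\in\mathcal N_a(z)$ has $\sum_bc_b\{\mu(b)-\mu(a)\}\ne0$. Lemma 1 gives observationally equivalent laws in the model that change $\mu(a)$ and no other mean. They also change $C_K$ at the history $(a_1,\dots,a_{K-1})$. In (d), they preserve the law of $(X,W,A_1,\dots,A_{K-1})$.

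(e) Let $X_2$ be a fair coin independent of $(W,A)$, and let $J$ be positive with rank $N$. In the stratum $X_2=0$, use a positive kernel with distinct means at which the ranks in (10) take their almost-everywhere values. In the stratum $X_2=1$, use the same kernel with the two first treatments interchanged. Then $C_1=0$.

Perturb the largest mean in the first stratum as in (c), once with $t>0$ and once with $t<0$. Since $\{1\}\in\mathcal D$, the law of $(X_2,W,A_1)$ is preserved, and with it Condition 1. The two resulting laws are observationally equivalent, and their values of $C_1$ have opposite signs. The dimension of $\mathcal N_a(z)$ is locally constant, so $c$ can be chosen continuously in $z$. The two strict inequalities therefore persist at all nearby laws in the model. ∎

### A.5 Proof of Theorem 3

Put $\Psi(G,\Xi)=\Phi(G)+\Phi'(G)(\Xi-G)$. Then $E[\Psi\{G(X),\Xi\}\mid X]=\Phi\{G(X)\}$. By (1), $E[U^\circ(\Theta)]=E[U(X,A,Y;\Theta)]$ for every $\Theta$.

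Condition on the half of the sample used to fit $\widehat G$, and let $\eta=\Psi\{\widehat G(X),\Xi\}-\Psi\{G(X),\Xi\}$. By (i) and (ii), with probability tending to one, all segments from $G(x)$ to $\widehat G(x)$ lie in a fixed compact subset of $\Omega$. The first two derivatives of $\Phi$ are bounded there, and $\Xi$ is bounded. Taylor's theorem gives, for a constant $\kappa$,
$$|\eta|\le\kappa|\widehat G(X)-G(X)|,\qquad|E[\eta\mid X]|\le\kappa|\widehat G(X)-G(X)|^2 .$$

The difference between a patient's contribution to (6) and $U^\circ(\Theta)$ is linear in $\eta$, with coefficients that are bounded and Lipschitz in $\Theta$. Its mean is therefore $O(\|\widehat G-G\|_{L_2}^2)=o_p(n^{-1/2})$, uniformly in $\Theta$.

As $\Theta$ varies, these differences form a parametric class whose envelope and Lipschitz constant are multiples of $|\eta|$. The bracketing maximal inequality (van der Vaart, 1998, Example 19.7 and Corollary 19.35) bounds the expected supremum of their centered sample mean by a multiple of $n^{-1/2}\|\eta\|_{L_2}$. This is $o_p(n^{-1/2})$. Combining the two halves,
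$$\sup_\Theta\Big|\widehat U(\Theta)-\frac1n\sum_{i=1}^nU_i^\circ(\Theta)\Big|=o_p(n^{-1/2}).$$

Thus $\widehat\Theta$ solves, up to $o_p(n^{-1/2})$, an estimating equation with independent, identically distributed terms that are bounded and Lipschitz in $\Theta$. By (iii) and (iv), its expectation has a well-separated zero with a nonsingular derivative. Consistency and the stated limit follow from Theorems 5.9 and 5.21 of van der Vaart (1998). ∎

### A.6 Proof of Theorem 4

*Necessity.* The positive tables form a manifold of dimension $N(m+M-1)-1$. The observed margins are a polynomial function of the parameters, with values in an affine space of dimension $mMv-1$. In (a), the first dimension is the larger. The derivative has locally constant rank outside a null set, so the fiber through almost every table has positive dimension.

In (c), the problem is symmetric in $W$ and $Y$, so we may suppose that $Y$ has $m$ values. If $m(v_k-1)<N-1$, the vectors $f_b\otimes(e_b-e_a)$, $b\ne a$, are dependent. Lemma 1 then changes any positive table without changing its observed margins.

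*Sufficiency.* Take $r=2$ in (b), $r=m$ in (c), and $r$ as given in (d). If $r<m$, merge values of the variable with $m$ levels so that $r$ levels remain. Each original value can be kept separate in some such merging. It is therefore enough to prove generic identification when that variable has $r$ levels.

Let $z_b\in\mathbb R^r$ be its distribution given $A=b$. Let $F_b\in\mathbb R^M$ hold the joint probabilities of $A=b$ and the values of the other variable. The observed margins are equivalent to the matrix
$$O=\sum_b(z_b\otimes e_b)F_b^\top .$$
Uniqueness is unaffected by overall scaling, so we let $F$ range over $\mathbb R^{N\times M}$.

*Step 1.* We find a set $B$ of $s\ge1$ paths for which (9) holds for almost every $z$.

In (c) and (d), take $B=\mathcal B_j$ and $s=v_j$, with $j=0$ in (c). Lemma 2(b) gives $h(\mathcal B_j)=v_j$. For $T\supseteq\mathcal B_j$, parts (b) and (c) of Lemma 2 give
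$$h(T)-v_j\ge(|T|-v_j)\frac{v_k-v_j}{N-v_j}\ge\frac{|T|-v_j}{r}.$$
So Lemma 3 applies.

In (b), the hypothesis implies $v>N/2$. Lemma 2(a), and Lemma 3 with $B=\varnothing$, give a $z$ for which the vectors $z_b\otimes e_b$ are independent. Extend them to a basis of $\mathbb R^{2v}$ using $s=2v-N$ vectors of the form $z_b^\perp\otimes e_b$, and let $B$ be the set of paths used. Then (9) holds at this $z$. It is a polynomial rank condition, so it holds for almost every $z$.

By translation invariance, for almost every $z$ property (9) holds for all translates of $B$ at once. Fix such a $z$. In (b) and (d), the hypotheses give
$$s(M-r+2)>N.\tag{12}$$

*Step 2.* Suppose that $(z',F')$ gives the same matrix $O$, where we may take every $z'_b\ne0$. Let $\Sigma$ and $\Sigma'$ be the spans of the vectors $z_b\otimes e_b$ and $z'_b\otimes e_b$ respectively. Then $\dim\Sigma=N\ge\dim\Sigma'$. Put
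$$t=\dim(\Sigma+\Sigma')-N,\qquad\Pi_b=\{\zeta\in\mathbb R^r:\zeta\otimes e_b\in\Sigma+\Sigma'\}.$$
Each $\Pi_b$ contains $z_b$ and $z'_b$. By (9), the sum of $\dim\Pi_b-1$ over any translate of $B$ is at most $t$. Every path lies in $s$ of the $N$ translates, counted with multiplicity. Averaging gives
$$\sum_b(\dim\Pi_b-1)\le tN/s.\tag{13}$$

If $t=0$, every $z'_b$ is proportional to $z_b$. Independence of the vectors $z_b\otimes e_b$ then shows that the two tables agree.

In (c), almost every $F$ has rank $N$. The columns of $O$ then span $\Sigma$ and lie in $\Sigma'$. So $\Sigma'=\Sigma$ and $t=0$, which proves (c).

*Step 3.* For (b) and (d), we show that the set of $F$ that admit a second solution with a given $t\ge1$ is null. All of the sets involved are semialgebraic. We use two standard facts about such sets (Bochnak, Coste and Roy, 1998). A semialgebraic map does not increase dimension, and the dimension of its domain is at most that of its image plus the largest dimension of a fiber.

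Regard each $z'_b$ as a point of projective space. The space $\Sigma+\Sigma'$ is spanned by $\Sigma$ and $t$ of the vectors $z'_b\otimes e_b$. There are finitely many choices of these $t$ paths. Each chosen $z'_b$ affects the span only through its direction in $\mathbb R^r/\mathbb Rz_b$, which has $r-2$ degrees of freedom. Once $\Sigma+\Sigma'$ is fixed, every $z'_b$ lies in the projective space of $\Pi_b$. By (13), the configurations $z'$ with this value of $t$ form a set of dimension at most $t(r-2)+tN/s$.

Given $z'$, each of the $M$ columns of $O$ lies in $\Sigma\cap\Sigma'$, which has dimension at most $N-t$. Since $O$ determines $F$, the compatible $F$ lie in a linear space of dimension at most $M(N-t)$. The exceptional $F$ therefore form a set of dimension at most
$$t(r-2)+\frac{tN}s+M(N-t)=MN-t\Big(M-r+2-\frac Ns\Big).$$
By (12), this is less than $MN$. Taking the union over the finitely many values of $t$, and applying Fubini's theorem over $z$, proves (b) and (d). ∎
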